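# A Short Convergence Proof for Zeroth-Order Stochastic ADMM in Nonconvex Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order versions of the alternating direction method of multipliers (ADMM) minimize a black-box loss with structured penalties from function values alone. Huang, Gao, Chen and Huang stated an $O(1/T)$ rate for two of them, ZO-SVRG-ADMM and ZO-SAGA-ADMM. However, their analysis needs a separate Lyapunov function for each method, built from earlier iterates and recursively defined weights. In this paper, we give one short proof for both methods, at the original parameters. Its Lyapunov function depends only on the current iterate, and its descent inequality holds for an arbitrary gradient estimate. Moreover, the proof needs no bound on the gradient and lowers the smoothing error. Finally, we show by counterexample that two details of the original statement must be corrected: full column rank of the constraint matrix does not suffice without a range condition, and the index of the selected iterate must be increased by one.

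## 1 Introduction

ADMM [Gabay and Mercier, 1976] treats a loss and its penalties in separate steps, which are linked by a multiplier. When the loss can be evaluated but not differentiated, finite differences replace its gradient. We consider the problem

$$
\min_{x,y_1,\dots,y_k}\ f(x)+\sum_{j=1}^k\psi_j(y_j)\qquad\text{s.t.}\quad Ax+\sum_{j=1}^kB_jy_j=c, \tag{1}
$$

where $f=\frac1n\sum_{i=1}^nf_i:\mathbb R^d\to\mathbb R$ is smooth and possibly nonconvex, and each $\psi_j:\mathbb R^q\to\mathbb R$ is convex.

For this problem, [Huang et al., 2019a] combined ADMM and coordinate differences with SVRG [Johnson and Zhang, 2013] and SAGA [Defazio et al., 2014]. Their Theorems 1 and 2 bound the expected squared stationarity residual of the best of $T$ iterates by

$$
O(\tilde\nu d^{2l}/T)+O(d^{2+2l}\mu^2). \tag{2}
$$

Here $\tilde\nu$ is an initial gap, $\mu$ is the smoothing parameter, and $l\in\{0,\frac12,1\}$ trades batch size against step size. We call that work *the original paper*. Table 1 compares its Lyapunov functions, and those of related analyses, with ours.

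| Analysis | Earlier iterates | Estimator memory | Recursive weights |
|---|---|---|---|
| [Huang et al., 2019a; 2019b], SVRG and SAGA | yes | yes | yes |
| [Bian et al., 2020] | yes | yes | no |
| [Zeng et al., 2024] | yes | no | no |
| This paper | no | no | no |

*Table 1: Ingredients of Lyapunov functions for nonconvex stochastic ADMM.*

### 1.1 Challenges and Contributions

Two difficulties account for the length of the existing proofs.

- The multiplier step raises the augmented Lagrangian. The usual bound on this increase subtracts the optimality conditions of two successive iterations, so it involves two steps and two gradient estimates.
- The variance depends on stored points. Tracking them in the Lyapunov function leads, in the original paper, to backward recursions and a separate argument between epochs.

Our contributions are as follows.

1) We add one term to the augmented Lagrangian, the squared residual $\|A^T\lambda-\nabla f(x)\|^2$. The resulting function satisfies the same deterministic inequality as the objective in inexact gradient descent (Lemma 2).
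2) SVRG and SAGA then differ in a single constant (Lemma 3). The proof has no recursive weights, no descent argument between epochs, no cases for $l$ and no imported lemmas. It gives (2) with $d^{1+l}\mu^2$ in place of $d^{2+2l}\mu^2$.
3) We correct the rank hypothesis and one index in the original statement. Section 6 shows that the printed versions of both are false.

## 2 Related Works

Controlling the multiplier through the smooth block is standard for nonconvex ADMM [Li and Pong, 2015; Wang et al., 2019]. Our range condition, and the comparison with a feasible point in Lemma 1, follow [Wang et al., 2019]. For linearized steps, one usually adds differences of successive iterates to the augmented Lagrangian [Boţ and Nguyen, 2018]. For deterministic ADMM, [Lin et al., 2026] use a residual-augmented Lyapunov function. They replace the range condition by subtransversality and a problem-dependent penalty threshold.

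The closest stochastic analyses are those in Table 1. [Bian et al., 2020] treat a class of variance-reduced estimators with surjective $A$ and one nonsmooth block. [Zeng et al., 2024] treat inexact steps under a bounded-variance assumption. The recursive weights of the original paper go back to [Reddi et al., 2016]. A different zeroth-order ADMM with lower query complexity appears in [Huang et al., 2019c].

Several of our ingredients are known. Adding the squared gradient of the Lagrangian is the exact penalty construction of [Di Pillo and Grippo, 1979]. Summing the variance over an epoch appears in [Li and Li, 2018; Fang et al., 2018]. Saving a factor of $d$ by comparing coordinate differences with true gradients appears in [Ji et al., 2019]. What we add is the observation that a Di Pillo–Grippo function removes all memory from the descent step of linearized stochastic ADMM.

### 2.1 Notations

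Write $y=(y_1,\dots,y_k)$, $B=[B_1,\dots,B_k]$, $\psi(y)=\sum_j\psi_j(y_j)$ and $r(x,y)=Ax+By-c$. For $G\succ0$, let $\|x\|_G^2=x^TGx$, and let $\kappa_G=\sigma_{\max}(G)/\sigma_{\min}(G)$ be the ratio of its extreme eigenvalues. Let $\sigma_A$ be the smallest positive eigenvalue of $A^TA$, and let $A^+$ be the pseudoinverse. Then

$$
\|A^Tr\|^2\ge\sigma_A\|r\|^2,\qquad \|r\|^2\ge\sigma_A\|A^+r\|^2\qquad\text{for } r\in\operatorname{range}(A). \tag{3}
$$

## 3 Preliminaries

The augmented Lagrangian of (1) is

$$
\mathcal L_\rho(x,y,\lambda)=f(x)+\psi(y)-\langle\lambda,r(x,y)\rangle+\tfrac\rho2\|r(x,y)\|^2 .
$$

**Definition 1.** A random point $(x,y,\lambda)$ is *$\epsilon$-approximately stationary* if the expectation of

$$
\operatorname{dist}(0,\partial\mathcal L_0(x,y,\lambda))^2=\|\nabla f(x)-A^T\lambda\|^2+\sum_{j}\operatorname{dist}(B_j^T\lambda,\partial\psi_j(y_j))^2+\|r(x,y)\|^2
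$$

is at most $\epsilon$.

**Assumption 1.** Every $\nabla f_i$ is $L$-Lipschitz. Consequently each $f_i$, and likewise $f$, satisfies

$$
|f_i(x')-f_i(x)-\langle\nabla f_i(x),x'-x\rangle|\le\tfrac L2\|x'-x\|^2. \tag{4}
$$

**Assumption 2.** The infimum $F^*$ of problem (1) is finite.

**Assumption 3.** $A\ne0$, and $\operatorname{range}(A)$ contains $c$ and the columns of $B$.

Assumption 1 is as in the original paper. Assumption 2 replaces its stronger requirements that $f$ and every $\psi_j$ be bounded below and that $\nabla f$ be bounded.

The original paper allows $A$ to have full row rank or full column rank. Full row rank implies Assumption 3. (For a wide matrix, its constant $\sigma^A_{\min}$ must be read as $\sigma_A$, since $A^TA$ is singular.) Under full column rank alone, (2) is false by Section 6.1.

The original proof recovers $\lambda_t$ from $A^T\lambda_t$ by a pseudoinverse. This is valid only if the multipliers, and hence the constraint residuals of the iterates, lie in $\operatorname{range}(A)$. We use Assumption 3 only to place those residuals in $\operatorname{range}(A)$. Our proof therefore also covers every run on which that step is valid.

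## 4 Zeroth-Order Stochastic ADMMs

We recall both methods, using a single iteration counter. With the standard basis $e_1,\dots,e_d$ and $0<\mu_j\le\mu$, the coordinate estimator [Liu et al., 2018] is

$$
\hat\nabla f_i(x)=\sum_{j=1}^d\frac{f_i(x+\mu_je_j)-f_i(x-\mu_je_j)}{2\mu_j}\,e_j .
$$

**Algorithm 1.** Fix $\eta,\rho>0$, matrices $G,H_j\succ0$, a batch size $b$ and a starting point $(x_0,y^0,\lambda_0)$. For $t=0,1,\dots$, draw a multiset $\mathcal I_t$ of $b$ independent uniform indices from $\{1,\dots,n\}$, and set

$$
\begin{aligned}
\hat g_t&=\frac1b\sum_{i\in\mathcal I_t}\big(\hat\nabla f_i(x_t)-\hat\nabla f_i(z_i^t)\big)+\frac1n\sum_{i=1}^n\hat\nabla f_i(z_i^t),\\
y_j^{t+1}&=\arg\min_{y_j}\ \mathcal L_\rho(x_t,y_{<j}^{t+1},y_j,y_{>j}^t,\lambda_t)+\tfrac12\|y_j-y_j^t\|_{H_j}^2\qquad(j=1,\dots,k),\\
x_{t+1}&=\arg\min_x\ \langle\hat g_t,x\rangle+\tfrac1{2\eta}\|x-x_t\|_G^2-\langle\lambda_t,r(x,y^{t+1})\rangle+\tfrac\rho2\|r(x,y^{t+1})\|^2,\\
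\lambda_{t+1}&=\lambda_t-\rho\,r(x_{t+1},y^{t+1}).
\end{aligned}
$$

The methods differ only in the stored points $z_i^t$.

- **ZO-SVRG-ADMM**, with epoch length $m$, takes $z_i^t=x_{m\lfloor t/m\rfloor}$.
- **ZO-SAGA-ADMM** starts from $z_i^0=x_0$. It takes $z_i^{t+1}=x_t$ if $i\in\mathcal I_t$, and $z_i^{t+1}=z_i^t$ otherwise.

## 5 Convergence Analysis

This section states the results, which are proved in Appendix A. For both methods we use the *Lyapunov* function

$$
\Phi(x,y,\lambda)=\mathcal L_\rho(x,y,\lambda)+\frac2{\rho\sigma_A}\|A^T\lambda-\nabla f(x)\|^2 .
$$

Let $\Phi_t$ be its value at iterate $t$. Put $\nu=\Phi_0-\Phi^*$, where $\Phi^*$ is any lower bound of the sequence $\mathbb E\Phi_t$. By Lemma 1, one may take $\Phi^*=F^*$.

Write $\Delta x_t=x_{t+1}-x_t$ and $\Delta y^t=y^{t+1}-y^t$, and define

$$
\begin{aligned}
\mathcal S_t&=\mathbb E\operatorname{dist}(0,\partial\mathcal L_0(x_t,y^t,\lambda_t))^2,\qquad D_t=\frac1n\sum_{i=1}^n\mathbb E\|x_t-z_i^t\|^2,\\
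\theta_t(a)&=\mathbb E\big[\|\Delta x_t\|^2+\|\Delta x_{t-1}\|^2+\|\Delta y^t\|^2\big]+\frac ab(D_t+D_{t-1}).
\end{aligned}
$$

The selection rule of the original paper is $t^*\in\arg\min_{1\le t\le T}\theta_t(d)$.

Finally, set $\beta=\sigma_{\min}(G)/\eta$, $h=\min_j\sigma_{\min}(H_j)$ and $\bar h=\max_j\sigma_{\max}(H_j)$. As in the original analysis, $O(\cdot)$ may hide $L,\alpha,\kappa_G,k,\sigma_A,\|[A,B]\|,h$ and $\bar h/d^l$. It hides no other dependence on $n,d,T,\mu$ or the starting point.

### 5.1 Convergence Analysis of ZO-SVRG-ADMM

**Theorem 1.** *Let Assumptions 1–3 hold, and let $l\in\{0,\frac12,1\}$ and $0<\alpha\le1$. Run ZO-SVRG-ADMM with*

$$
m=\lfloor n^{1/3}\rfloor,\quad b=\lceil d^{1-l}n^{2/3}\rceil,\quad \eta=\frac{\alpha\sigma_{\min}(G)}{9d^lL},\quad \rho=\frac{6\sqrt{71}\,\kappa_Gd^lL}{\sigma_A\alpha}.
$$

*Then, for $T\ge2$,*

$$
\min_{1\le t\le T}\mathcal S_t=O\Big(\frac{\nu d^{2l}}T\Big)+O(d^{1+l}\mu^2). \tag{5}
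$$

*The same bound holds for $\mathcal S_{t^*+1}$. Hence the point produced by step $t^*$ is $\epsilon$-approximately stationary for suitable $T$ of order $\nu d^{2l}/\epsilon$ and $\mu$ of order $\sqrt\epsilon/d^{(1+l)/2}$ or smaller.*

**Remark 1.** The gap $\nu$ is no larger than the gap $\tilde\nu=R_0^1-R^*$ in (2), in the following precise sense. The original initial value satisfies

$$
R_0^1\ge\mathcal L_\rho(x_0,y^0,\lambda_0)+\frac{3\kappa_G^2\beta^2}{\rho\sigma_A}\|x_0-x_{-1}\|^2 .
$$

The original paper leaves $x_{-1}$ undefined, but its proof uses the optimality condition of an $x$-step at $t=-1$. Define $x_{-1}$ by that condition with the exact gradient, that is, $A^T\lambda_0=\nabla f(x_{-1})+G(x_0-x_{-1})/\eta$. Since $L\le\beta/9$, we get $\|A^T\lambda_0-\nabla f(x_0)\|\le\frac{10}9\kappa_G\beta\|x_0-x_{-1}\|$, and so $\Phi_0\le R_0^1$. The lower bound $R^*$ derived there is at most $\inf f+\sum_j\inf\psi_j\le F^*$. Thus $\Phi_0-F^*\le\tilde\nu$. The same comparison applies to SAGA.

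### 5.2 Convergence Analysis of ZO-SAGA-ADMM

**Theorem 2.** *Let Assumptions 1–3 hold, and let $l\in\{0,\frac12,1\}$ and $0<\alpha\le1$. Run ZO-SAGA-ADMM with*

$$
b=\lceil n^{2/3}d^{(1-l)/3}\rceil,\quad \eta=\frac{\alpha\sigma_{\min}(G)}{33d^lL},\quad \rho=\frac{6\sqrt{791}\,\kappa_Gd^lL}{\sigma_A\alpha}.
$$

*Then (5) holds for $T\ge2$. If $b\le n$, the conclusions of Theorem 1 about step $t^*$ also hold.*

**Remark 2.** The original proof also assumes $b\le n$, and this holds in all three regimes of $d$ that it considers. For (5), our proof uses only $b\ge n^{2/3}$ for either method. So $l=0$ and $b=\lceil n^{2/3}\rceil$ give $O(\nu/T+d\mu^2)$ in every dimension.

## 6 Counterexamples

The next two examples justify our corrections. They are not used in the proofs of Theorems 1 and 2. Both have $n=1$, so $\hat g_t=\hat\nabla f(x_t)$, and both allow any $0<\mu\le1$.

### 6.1 Full Column Rank Is Not Enough

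Fix any $L,\beta,\rho,h>0$, for instance with the values of $\beta$ and $\rho$ prescribed above for $d=\sigma_A=1$. Take $d=k=1$ and

$$
A=(\sqrt{1-s},\sqrt s)^T,\quad B=-I_2,\quad c=0,\quad H_1=hI_2,\quad \psi(y)=C|y^{(2)}|.
$$

Let $f$ be even, with $f'(x)$ equal to $\gamma x$ on $[0,2]$, to $\gamma(4-x)$ on $[2,4]$, and to $0$ beyond. If $0<s<1$ and $|\gamma|\le L$, every assumption of the original paper holds. The problem is feasible, and the origin is stationary. For $|x|\le1$, the estimator equals $f'(x)=\gamma x$.

We construct a periodic orbit. For a large integer $N$, put $\phi=2\pi/N$, $\zeta=e^{\mathrm i\phi}$, $u=1-\zeta^{-1}$ and $W=\rho(1-u^2)/(\rho+hu^2)$. Define

$$
x_t=\operatorname{Re}\zeta^t,\qquad y^t=\operatorname{Re}\big[\zeta^t(\sqrt{1-s}\,W,\,0)\big],\qquad \lambda_t=-\operatorname{Re}\Big[\frac{\rho\zeta^t}u\big(\sqrt{1-s}\,(1-W),\,\sqrt s\big)\Big].
$$

These sequences satisfy the multiplier update. The subproblems are strongly convex, so it remains to check their optimality conditions.

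The $y$-step requires
$$0\in\partial\psi(y^{t+1})+\lambda_t-\rho(Ax_t-y^{t+1})+h\Delta y^t .$$
The first coordinate follows from the identity $-\rho(1-W)/u-\rho(1-\zeta W)+h(\zeta-1)W=0$. The second holds with $C=\rho(1+1/|u|)$.

The $x$-step requires $A^T\lambda_{t+1}=\gamma x_t+\beta\Delta x_t$, which holds if

$$
\gamma=-\zeta\Big[\beta u+(1-s)\frac{\rho(\rho+h)u}{\rho+hu^2}+s\frac\rho u\Big].
$$

The right side is affine in $s$. As $\phi\to0$, it equals $-\mathrm i(\beta+\rho+h)\phi+O(\phi^2)$ at $s=0$, and $\mathrm i\rho/\phi+O(1)$ at $s=1$. It is therefore real at some $s\in(0,1)$ with $s=O(\phi^2)$, and its value there is $O(\phi)$. For large $N$, this defines a real $\gamma$ with $|\gamma|\le L$.

The orbit is periodic and nonconstant. A stationary point on it would be a fixed point of the iteration, so it contains none. Hence $\min_t\mathcal S_t$ is a positive constant independent of $\mu$. The original Lyapunov functions are bounded along the orbit, so (2) tends to zero as $T\to\infty$ and $\mu\to0$. Thus (2) fails for both methods.

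### 6.2 The Selected Index

The original proof bounds $\mathcal S_{t+1}$ in terms of $\theta_t(d)$, while the original statement names iterate $t^*$. The difference matters. Run ZO-SAGA-ADMM with $d=2$, $k=l=b=1$ and

$$
A=(1,0),\quad B=0,\quad c=0,\quad G=I,\quad H_1=1,\quad f(x)=\cos x^{(2)},\quad \psi(y)=|y| .
$$

Take $\mu_j=\mu$, and start from $x_0=(0,\xi_0)$, $\lambda_0=0$ and $y^0=1+\varepsilon$ with $0<\varepsilon<1$. Then $\lambda_t=0$ and $x_t=(0,\xi_t)$, where $\xi_{t+1}=\xi_t+\eta\frac{\sin\mu}\mu\sin\xi_t$. Also $y^1=\varepsilon$, and $y^t=0$ for $t\ge2$.

Given $T$, choose $\xi_0>0$ so small that $\xi_T<\pi/2$. The steps $\|\Delta x_t\|$ then increase strictly up to $t=T$. Since $D_0=0$ and $D_t=\|\Delta x_{t-1}\|^2$, so does $\theta_t(d)-\|\Delta y^t\|^2$. For small $\varepsilon$ it follows that $t^*=1$. But $\mathcal S_1\ge1$, while $\Phi_0-F^*\le5$. So no bound of the form (2) holds at iterate $t^*$ itself.

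## 7 Conclusions

After one squared residual is added to the augmented Lagrangian, linearized ADMM can be analyzed like inexact gradient descent. The $O(1/T)$ rates of ZO-SVRG-ADMM and ZO-SAGA-ADMM then follow from a single summation, at the original parameters. The range condition used in the proof cannot be replaced by full column rank.

## A Supplementary Materials

**Notations.** Let $Q=G/\eta$, so that $\beta I\preceq Q\preceq\kappa_G\beta I$. Write

$$
r_t=r(x_t,y^t),\quad \delta_t=\hat g_t-\nabla f(x_t),\quad v_t=A^T\lambda_t-\nabla f(x_t),\quad w_t=A^T\lambda_{t+1}-\nabla f(x_t).
$$

Let $X=\sum_{t=0}^T\mathbb E\|\Delta x_t\|^2$ and $Y=\sum_{t=0}^T\mathbb E\|\Delta y^t\|^2$. All expectations are finite, because each iterate takes finitely many values.

In Theorem 1 we have $\beta=9d^lL/\alpha$, and in Theorem 2 we have $\beta=33d^lL/\alpha$. Since $6\sqrt{71}>5\cdot9$ and $6\sqrt{791}>5\cdot33$, both settings satisfy

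$$
\beta\ge9L,\qquad \rho\sigma_A\ge5\kappa_G\beta. \tag{6}
$$

### A.1 Theoretical Analysis of One ADMM Step

Nothing in this subsection depends on how $\hat g_t$ is chosen.

**Lemma 1.** *$\Phi(x,y,\lambda)\ge F^*$ at every point.*

*Proof.* Let $u=A^+r(x,y)$ and $v=A^T\lambda-\nabla f(x)$. By Assumption 3, $Au=r(x,y)$, so $(x-u,y)$ is feasible. By (4),
$$F^*\le f(x)+\psi(y)-\langle\nabla f(x),u\rangle+\tfrac L2\|u\|^2 .$$
Using (3), and then $\rho\sigma_A\ge2L$, we obtain

$$
\mathcal L_\rho(x,y,\lambda)\ge F^*-\langle v,u\rangle+\frac{\rho\sigma_A-L}2\|u\|^2\ge F^*-\frac{\|v\|^2}{\rho\sigma_A}.\qquad\blacksquare
$$

**Lemma 2.** *For every $t\ge0$ and every value of $\hat g_t$,*

$$
\Phi_{t+1}\le\Phi_t-\frac\beta{20}\|\Delta x_t\|^2-\frac h2\|\Delta y^t\|^2+\frac3\beta\|\delta_t\|^2 .
$$

*Proof.* The optimality condition of the $x$-step reads $A^T\lambda_{t+1}=\hat g_t+Q\Delta x_t$. With $\delta_t'=\hat g_t-\nabla f(x_{t+1})$, this gives

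$$
w_t=Q\Delta x_t+\delta_t,\qquad v_{t+1}=Q\Delta x_t+\delta_t',\qquad \|\delta'_t\|\le\|\delta_t\|+L\|\Delta x_t\|. \tag{7}
$$

We follow $\mathcal L_\rho$ through the three updates.

*The $y$-steps.* Comparing each minimizer with $y_j^t$ shows that $\mathcal L_\rho$ falls by at least $\frac h2\|\Delta y^t\|^2$ in total.

*The $x$-step.* Applying (4) from each of $x_t$ and $x_{t+1}$ to their midpoint gives

$$
f(x_{t+1})-f(x_t)\le\tfrac12\langle\nabla f(x_t)+\nabla f(x_{t+1}),\Delta x_t\rangle+\tfrac L4\|\Delta x_t\|^2 .
$$

The function $\mathcal L_\rho(\cdot,y^{t+1},\lambda_t)-f$ is convex, and its gradient at $x_{t+1}$ is $-A^T\lambda_{t+1}$. Its change is therefore at most $-\langle A^T\lambda_{t+1},\Delta x_t\rangle$. So the change in $\mathcal L_\rho$ is at most $-\frac12\langle w_t+v_{t+1},\Delta x_t\rangle+\frac L4\|\Delta x_t\|^2$.

*The $\lambda$-step.* Here $\mathcal L_\rho$ rises by $\rho\|r_{t+1}\|^2$. Since $\rho A^Tr_{t+1}=v_t-w_t$ and $r_{t+1}\in\operatorname{range}(A)$, (3) gives

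$$
\rho\|r_{t+1}\|^2\le\frac2{\rho\sigma_A}\big(\|v_t\|^2+\|w_t\|^2\big). \tag{8}
$$

Add the three bounds. The term $\|v_t\|^2$ in (8) cancels against the one in $\Phi_t$, leaving

$$
\Phi_{t+1}-\Phi_t\le-\frac h2\|\Delta y^t\|^2+\frac L4\|\Delta x_t\|^2+P(w_t)+P(v_{t+1}), \tag{9}
$$

where $P(u)=\frac2{\rho\sigma_A}\|u\|^2-\frac12\langle u,\Delta x_t\rangle$. By (6), $\frac2{\rho\sigma_A}I\preceq\frac25Q^{-1}$. Hence, for any vector $\delta$,

$$
P(Q\Delta x_t+\delta)\le-\tfrac1{10}\|\Delta x_t\|_Q^2+\tfrac3{10}\langle\delta,\Delta x_t\rangle+\tfrac25\|\delta\|_{Q^{-1}}^2\le-\frac\beta{20}\|\Delta x_t\|^2+\frac{17}{20\beta}\|\delta\|^2 .
$$

The last step uses $\frac3{10}\langle\delta,\Delta x_t\rangle\le\frac\beta{20}\|\Delta x_t\|^2+\frac9{20\beta}\|\delta\|^2$.

Apply this in (9) with $\delta=\delta_t$ and $\delta=\delta'_t$, and use $\|\delta_t'\|^2\le2\|\delta_t\|^2+2L^2\|\Delta x_t\|^2$. The coefficient of $\|\delta_t\|^2$ is $\frac{51}{20\beta}\le\frac3\beta$. Since $L\le\beta/9$, the coefficient of $\|\Delta x_t\|^2$ is at most $\beta\big(-\frac1{10}+\frac1{36}+\frac{17}{810}\big)\le-\frac\beta{20}$. $\blacksquare$

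### A.2 Theoretical Analysis of ZO-SVRG-ADMM and ZO-SAGA-ADMM

**Lemma 3.** *Let $\tau=m/\sqrt2$ for SVRG and $\tau=1+2n/b$ for SAGA. Then*

$$
\mathbb E\|\delta_t\|^2\le\frac{4L^2}{3b}D_t+9L^2d\mu^2,\qquad \sum_{t=0}^TD_t\le\tau^2X .
$$

*Proof.* By (4), each coordinate of $\hat\nabla f_i-\nabla f_i$ has absolute value at most $L\mu/2$. Let $g_t$ be $\hat g_t$ with every $\hat\nabla$ replaced by $\nabla$. Since $\hat g_t$ consists of three averages, $\|\hat g_t-g_t\|\le\frac32L\sqrt d\,\mu$.

Given the past, $g_t-\nabla f(x_t)$ is the mean of $b$ independent centered copies of $\nabla f_i(x_t)-\nabla f_i(z_i^t)$, with $i$ uniform. So $\mathbb E\|g_t-\nabla f(x_t)\|^2\le L^2D_t/b$. The first claim now follows from $\|u+u'\|^2\le\frac43\|u\|^2+4\|u'\|^2$.

For SVRG, let $j=t\bmod m$. Cauchy–Schwarz gives $D_t\le j\sum_{s=t-j}^{t-1}\mathbb E\|\Delta x_s\|^2$. On summing over $t$, each step receives total weight at most $1+\dots+(m-1)\le\tau^2$.

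For SAGA,

$$
x_{t+1}-z_i^{t+1}=\Delta x_t+\mathbf 1\{i\notin\mathcal I_t\}\,(x_t-z_i^t).
$$

The indicator is independent of $x_t-z_i^t$, and its root mean square is
$$(1-1/n)^{b/2}\le e^{-b/(2n)}\le\big(1+\tfrac b{2n}\big)^{-1}=1-1/\tau .$$
Put $Z=\sum_{t=0}^TD_t$, and note that $D_0=0$. The triangle inequality for the norm $\big(\sum_{t=0}^T\frac1n\sum_i\mathbb E\|\cdot\|^2\big)^{1/2}$ gives

$$
\sqrt Z\le\Big(\sum_{t=0}^TD_{t+1}\Big)^{1/2}\le\sqrt X+(1-1/\tau)\sqrt Z .
$$

Hence $Z\le\tau^2X$. $\blacksquare$

**Lemma 4.** *Let $M=\rho\|[A,B]\|^2+\bar h$ and $K=k+1+2/(\rho^2\sigma_A)$. For $t\ge1$,*

$$
\mathcal S_{t+1}\le K\big(M^2\theta_t(1)+36L^2d\mu^2\big).
$$

*Proof.* The optimality condition of the $y_j$-step, combined with the multiplier update, gives

$$
\rho B_j^T\Big(A\Delta x_t+\sum_{i>j}B_i\Delta y_i^t\Big)-H_j\Delta y_j^t\ \in\ \partial\psi_j(y_j^{t+1})-B_j^T\lambda_{t+1}.
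$$

This vector has squared norm at most $M^2(\|\Delta x_t\|^2+\|\Delta y^t\|^2)$. So the $k$ nonsmooth blocks contribute at most $kM^2\theta_t(1)$ to $\mathcal S_{t+1}$.

By (7), both $\|w_t\|$ and $\|v_{t+1}\|$ are at most $\omega_t:=2\kappa_G\beta\|\Delta x_t\|+\|\delta_t\|$. By (8), the other two residuals therefore satisfy

$$
\|v_{t+1}\|^2+\|r_{t+1}\|^2\le(K-k)(\omega_t^2+\omega_{t-1}^2).
$$

Finally, $M\ge\rho\sigma_A\ge5\kappa_G\beta\ge45L$, so Lemma 3 gives $\mathbb E\omega_t^2\le M^2(\mathbb E\|\Delta x_t\|^2+D_t/b)+18L^2d\mu^2$. Adding the contributions proves the lemma. $\blacksquare$

**Proof of Theorems 1 and 2.** For SVRG, $\tau/\sqrt b\le1/\sqrt2$ and $\beta\ge9L$. For SAGA, $\tau/\sqrt b=b^{-1/2}+2nb^{-3/2}\le3$ and $\beta\ge33L$. In both cases, $L\tau/\sqrt b\le\beta/11$.

Sum Lemma 2 over $t=0,\dots,T$, take expectations and apply Lemma 3:

$$
\frac\beta{20}X+\frac h2Y\le\nu+\frac{4\beta}{121}X+\frac{27(T+1)L^2d\mu^2}\beta .
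$$

Since $\frac4{121}<\frac1{20}$ and $\beta\ge9d^lL$, this yields

$$
d^lX+Y=O(\nu+Td^{1-l}\mu^2).
$$

For any $a\ge 1$ with $a\tau^2/b\le9d^l$, Lemma 3 then gives

$$
\frac1T\sum_{t=1}^T\theta_t(a)\le\frac{2(1+a\tau^2/b)X+Y}T=O\Big(\frac\nu T+d^{1-l}\mu^2\Big). \tag{10}
$$

The choice $a=1$ is always admissible. Since $M=O(d^l)$ and $K=O(1)$, Lemma 4 and (10) give

$$
\frac1T\sum_{t=1}^T\mathcal S_{t+1}=O\Big(\frac{\nu d^{2l}}T+d^{1+l}\mu^2\Big).
$$

Using this with $T-1$ in place of $T$ proves (5).

The choice $a=d$ is also admissible. For SVRG, $d\tau^2/b\le d^l/2$. For SAGA with $b\le n$, we have $\tau\le3n/b$, so $d\tau^2/b\le9dn^2/b^3\le9d^l$. Moreover,
$$\theta_{t^*}(1)\le\theta_{t^*}(d)\le\frac1T\sum_{t=1}^T\theta_t(d).$$
Lemma 4 and (10) now give the bound on $\mathcal S_{t^*+1}$. $\blacksquare$

In the double-loop notation of the original paper, the last point of an SVRG epoch is measured from the old snapshot. This convention only increases $\theta_t(d)$, and it adds at most $dmX/b\le d^lX$ to the sum over $t$. The conclusion for $t^*$ therefore holds under either convention.
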